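# Batch versus Adaptive Learning using Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much an active learner loses by requesting all its labels at once, when its expected error must be bounded by a multiple of a symmetric submodular function of the true labels. We show that for *any* such function, $k$ adaptive labels can be replaced by one batch of $k^2$ labels, losing a factor $O(\log k)$ in the bound however many points there are. The batch learner partitions the data and copies one random label across each part. For graph cut, $k$ parts are enough. For hypergraph cut, every batch of $m\ge k$ labels can lose a factor $\Omega(k^2/m)$, so the exponent 2 is optimal. With equal budgets the worst-case loss is $\Theta(k)$. We also show that partitioning is within a tight factor $O(\log k)$ of the best batch learner with the same budget. Finally, the triangle inequality behind the previously known error bound does not by itself allow any polynomial replacement.

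## 1 BACKGROUND

Let $V$ be a set of $n$ points with unknown labels $y\in\{0,1\}^V$. Let $\Gamma$ be a symmetric submodular function on $V$ with $\Gamma(\emptyset)=0$, such as graph cut, hypergraph cut or symmetric mutual information. Such a function is non-negative. The complexity of a labeling is $\Phi(y)\triangleq\Gamma(V_{y=1})$. Guillory and Bilmes (2011) score a labeled set $L$ by

$$\Psi(L)\triangleq\min_{\emptyset\ne T\subseteq V\setminus L}\frac{\Gamma(T)}{|T|}$$

and prove the following bound.

**Theorem 1** (Guillory and Bilmes (2011))**.** *If $y'$ minimizes $\Phi$ among the labelings that agree with $y$ on $L$, then $\|y-y'\|^2\le 2\Phi(y)/\Psi(L)$.*

Their proof uses submodularity only to establish the triangle inequality

$$\Gamma(S\triangle T)\le\Gamma(S)+\Gamma(T).\tag{1}$$

They choose $L$ in one batch, because batches are cheaper to label. We ask what this choice costs. Define the *rate* of a possibly randomized learner, which knows $\Gamma$, to be the least $R$ such that

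$$\mathbb E\|y-y'\|^2\le R\,\Phi(y)\quad\text{for every }y,$$

or $\infty$ if there is none. The labels are adversarial, but are fixed before the learner flips its coins. We may assume that a learner always makes at least one query.

Take any adaptive learner with finite rate $R$, and let $L$ be the set it queries when $y=0$. On this input it must predict $0$. If the positive set is $T$ instead, and $T$ misses $L$, the same coins produce the same run. Hence

$$|T|\Pr[L\cap T=\emptyset]\le R\,\Gamma(T)\quad\text{for every }T.\tag{2}$$

This is the zero-input argument of information-based complexity (Bakhvalov, 1971). For a deterministic learner it gives $R\ge1/\Psi(L)$, so batching costs at most a factor 2.

Deterministic learners can be far from optimal, however. On the complete graph $\Psi(L)=|L|$, while copying one uniformly random label to every point has rate $2/n$. The question is therefore one about randomized learners.

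Let $\mathrm{Ad}_k$ and $\mathrm{Bat}_k$ be the infima of the rates of randomized adaptive and batch learners with at most $k$ queries. Let $\mathrm{Part}_k$ be the infimum for *partition learners*. Such a learner draws a partition of $V$ into at most $k$ parts, queries one uniformly random point in each part, and gives the whole part that label. This is the METIS baseline in the experiments of Guillory and Bilmes (2009, 2011), with a distribution over partitions in place of METIS. Clearly $\mathrm{Ad}_k\le\mathrm{Bat}_k\le\mathrm{Part}_k$.

Our main result is that for every symmetric submodular $\Gamma$ and all $k\le m\le k^2$,

$$\mathrm{Part}_m\le O\Big(\frac{k^2}{m}\log\frac{2m}{k}\Big)\,\mathrm{Ad}_k .$$

All implied constants are absolute, and logarithms are base 2. Together with our other results, this gives the following worst-case picture.

| Class of $\Gamma$ | Batch size for a rate of $O(\log k)\,\mathrm{Ad}_k$ |
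|---|---|
| Graph cut | $k$ suffices |
| Hypergraph cut, or symmetric submodular | $k^2$ suffices, and $\Omega(k^2/\log k)$ is needed |
| Symmetric and satisfying (1) | $2^{\Omega(\sqrt k)}$ is needed |

Work following Theorem 1 has concentrated on maximizing $\Psi$ for graphs (Cohen-Addad et al., 2025; John et al., 2026). By the example above, even exact maximization can leave a factor of order $n/k$ in the rate. Cesa-Bianchi et al. (2010) give learners that are optimal up to constants on trees, and a lower bound for randomized adaptive learners on general graphs. Dasarathy et al. (2015) obtain strong adaptive guarantees under further assumptions on $y$, such as balanced classes. We know of no earlier comparison of $\mathrm{Ad}_k$ and $\mathrm{Bat}_m$ for general $\Gamma$. A quadratic simulation of adaptive queries is known in dense graph property testing (Goldreich and Trevisan, 2003). It relies on invariance under relabeling, which we do not have.

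## 2 DECOMPOSING A SUBMODULAR FUNCTION

A graph can be broken into pieces by deleting the edges of a few cuts. We first show that the same is possible when there are no edges to delete. The *atoms* of $B_1,\dots,B_t\subseteq Q$ are the classes of points of $Q$ that no $B_i$ separates.

**Lemma 1.** *Let $G$ be symmetric and submodular on $Q$, with $G(\emptyset)=0$. Each atom $X$ of $B_1,\dots,B_t$ carries a symmetric submodular function $G_X$, with $G_X(\emptyset)=0$, such that for all $S\subseteq Q$,*

$$G(S)-\sum_iG(B_i)\le\sum_XG_X(S\cap X)\le G(S).$$

*Proof.* For one set $B$, with $\bar B=Q\setminus B$, define

$$G^B(S)\triangleq\tfrac12\big[G(S\cap B)+G(B\setminus S)+G(S\cap\bar B)+G(\bar B\setminus S)\big]-G(B).$$

This function is symmetric and submodular, and it vanishes at $\emptyset$ and $B$. Symmetry and submodularity give

$$G(S\cap B)+G(\bar B\setminus S)=G(S\cap B)+G(S\cup B)\le G(S)+G(B).$$

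The same holds with $B$ and $\bar B$ exchanged, so $G^B\le G$. Also $G(S\cap B)+G(S\cap\bar B)\ge G(S)$, and likewise for $Q\setminus S$. So $G^B\ge G-G(B)$.

Apply this operation for $B_1,\dots,B_t$ in turn. The result $G'$ is non-negative, lies between $G-\sum_iG(B_i)$ and $G$, and vanishes on every $B_i$. Its zero sets are closed under intersection and complement, so it vanishes on every atom $X$.

By (1), $G'(S\triangle X)=G'(S)$ for all $S$. Hence the restriction $G_X$ of $G'$ to subsets of $X$ is symmetric on $X$, and

$$G'(S)\ge G'(S\cap X)+G'(S\cup X)=G'(S\cap X)+G'(S\setminus X)\ge G'(S).$$

Removing one atom at a time gives $G'(S)=\sum_XG_X(S\cap X)$. $\square$

In particular, every union of atoms has value at most $\sum_iG(B_i)$. Bounds of this kind go back to Razborov (1992); see also Chekuri et al. (2026). We need the functions $G_X$ in order to recurse.

Now fix weights $w_S\ge0$ on the subsets of $V$. They define a pseudometric and a volume,

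$$d(u,v)\triangleq\sum_Sw_S|1_S(u)-1_S(v)|,\qquad \mathrm{vol}\triangleq\sum_Sw_S\Gamma(S).$$

A *scale* is a number $2^i$ with $i\in\mathbb Z$. Sums over $r$ or $s$ run over scales. For $x\ge0$,

$$x\le\sum_{r<x}r\le2x.\tag{3}$$

Fix also a non-negative measure $p$ on $V$. A set $X$ is *light* if its mass $p(X)$ is at most $1/4$, and *heavy* otherwise.

A *tree of cells* has root $V$, and the children of each internal cell partition it. Let $\mathcal P_r$ be the partition formed by the maximal cells that are leaves or have diameter at most $r$. Then $\mathcal P_r$ refines $\mathcal P_{2r}$. Let $\mathcal I_r$ be the set of internal cells of diameter greater than $r$. These are exactly the cells above $\mathcal P_r$.

**Lemma 2.** *Suppose $p(V)\le M$, where $M\ge1$. There is a tree of cells, with a charge $a_Q\ge0$ on each internal cell, such that:*

*(a) every heavy part of $\mathcal P_r$ has diameter at most $r$;*

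*(b) every union $T$ of parts of $\mathcal P_r$ satisfies $\Gamma(T)\le\sum_{Q\in\mathcal I_r:\,Q\cap T\ne\emptyset}a_Q$;*

*(c) for $1\le K\le M$, the numbers $\gamma_r(K)\triangleq\sum_{Q\in\mathcal I_r}a_Q\big(1+\min\{K,p(Q)\}\big)$ satisfy*

$$\sum_rr\,\gamma_r(K)\le O\Big(K\log\frac{2M}K\Big)\,\mathrm{vol}.$$

The construction is modeled on ball growing and hierarchical metric decompositions for graphs (Leighton and Rao, 1999; Fakcharoenphol et al., 2004).

*Proof.* Each cell $Q$ carries a function $\Gamma_Q$, starting with $\Gamma_V=\Gamma$. To *split* $Q$ along $B_1,\dots,B_t$, make the atoms its children, give them the functions from Lemma 1, and set $a_Q=\sum_i\Gamma_Q(B_i)$. A split with only one atom is skipped.

Property (b) holds for any tree built this way. Indeed, $\Gamma_Q(T\cap Q)$ is zero if $T$ misses or contains $Q$. Otherwise it is at most $a_Q$ plus the corresponding values for the children of $Q$.

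Put $\mathrm{vol}(Q)=\sum_Sw_S\Gamma_Q(S\cap Q)$. By Lemma 1, the volumes of the children sum to at most that of the parent. Also, a child's function is at most its parent's on subsets of the child. Call $a_Q\,\mathrm{diam}(Q)$ the *cost* of a split.

We claim that a heavy cell $Q$ of positive diameter can be broken, at total cost at most $56\,\mathrm{vol}(Q)$, into cells that each have diameter zero or mass at most $0.9\,p(Q)$. All balls below are closed and taken inside $Q$. Let $\rho$ be the least radius of a ball of mass at least $p(Q)/2$, and let $c\in Q$ be the center of such a ball.

*Peeling rings.* Complementing the sets $S$ that contain $c$ changes neither $d$ nor any volume, and gives $d(c,\cdot)=\sum_Sw_S1_S$. The Lovász extension $f\mapsto\int_0^\infty\Gamma_Q(\{f>\theta\})\,d\theta$ is convex and positively homogeneous on non-negative $f$ (Lovász, 1983). Using symmetry,

$$\int_0^\infty\Gamma_Q(\mathrm{ball}(c,\theta))\,d\theta\le\mathrm{vol}(Q).\tag{4}$$

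Let $\sigma=\rho$ if $\rho>0$. Otherwise let $\sigma$ be half the least positive distance in $Q$. For $i\ge0$, let $B_i$ minimize $\Gamma_Q$ among the balls about $c$ with radius in $[2^i\sigma,2^{i+1}\sigma)$. For large $i$ we have $B_i=Q$.

In decreasing order of $i$, split $B_{i+1}$ along $B_i$. This costs at most $8\cdot2^i\sigma\,\Gamma_Q(B_i)$, so by (4) the total cost is at most $8\,\mathrm{vol}(Q)$. Each ring $B_{i+1}\setminus B_i$ has mass at most $p(Q)/2$. If $\rho=0$, then $B_0$ has diameter zero and the claim follows.

*Splitting the core.* If $\rho>0$, then $\mathrm{diam}(B_0)\le4\rho$. Select each $S$ independently with probability $1-e^{-3w_S/\rho}$, and split $B_0$ along the selected sets $S\cap B_0$. The expected charge is at most $3\,\mathrm{vol}(Q)/\rho$.

Two points at distance at least $\rho$ stay together with probability at most $e^{-3}<1/20$. By minimality of $\rho$, the points of $Q$ at distance less than $\rho$ from any given point of $Q$ have mass less than $p(Q)/2$. So the atoms $X$ satisfy

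$$\mathbb E\sum_Xp(X)^2\le0.55\,p(Q)^2.$$

By Markov's inequality, some atom has mass above $0.9\,p(Q)$ with probability at most $0.55/0.81<3/4$. The charge exceeds $12\,\mathrm{vol}(Q)/\rho$ with probability at most $1/4$. Fix a selection for which neither happens. It costs at most $48\,\mathrm{vol}(Q)$, which proves the claim.

*Iterating.* In rounds $i=0,1,\dots$, apply the claim to every current leaf that is heavy and has positive diameter. Round $i$ costs at most $56\,\mathrm{vol}$ and splits only cells of mass at most $0.9^iM$. The process stops after $O(\log2M)$ rounds, and then (a) holds. By (3),

$$\sum_rr\,\gamma_r(K)\le112\,\mathrm{vol}\sum_{\text{rounds }i}\big(1+\min\{K,0.9^iM\}\big).$$

The minimum equals $K$ for $O(\log(2M/K))$ rounds and then decays geometrically. Since

$$\log2M\le2K\log(2M/K),\tag{5}$$

we obtain (c). $\square$

## 3 APPROXIMATION RESULTS

We now reduce the design of a partition learner to a median clustering problem in the metric $d$. This use of the minimax theorem to pass from metrics to cuts follows Räcke (2008).

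**Lemma 3.** *Suppose that for every choice of weights $w$ there is a non-empty $C\subseteq V$ with $|C|\le m$ and $\sum_vd(v,C)\le\beta\,\mathrm{vol}$. Then $\mathrm{Part}_m\le2\beta$.*

*Proof.* With partition $\mathcal P$ and positive set $S$, the expected error is

$$e(\mathcal P,S)=\sum_{X\in\mathcal P}\frac1{|X|}\sum_{u,v\in X}|1_S(u)-1_S(v)|.$$

Given $w$, form $\mathcal P$ by assigning each point to a nearest point of $C$. The triangle inequality for $d$ gives

$$\sum_Sw_S\,e(\mathcal P,S)=\sum_{X\in\mathcal P}\frac1{|X|}\sum_{u,v\in X}d(u,v)\le2\sum_vd(v,C)\le2\beta\sum_Sw_S\Gamma(S).$$

Apply the minimax theorem to the finite game with payoff $e(\mathcal P,S)-2\beta\Gamma(S)$. It gives one distribution on partitions with at most $m$ parts such that $\mathbb E\,e(\mathcal P,S)\le2\beta\Gamma(S)$ for every $S$. $\square$

Our first choice for $C$ is the competitor's own labeled set. Let $L$ be random with $1\le|L|\le k$, and put $p(v)=\Pr[v\in L]$. Apply Lemma 2 with $M=k$, and define

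$$\mathrm{miss}_r\triangleq\sum_{X\in\mathcal P_r}|X|\Pr[L\cap X=\emptyset].$$

Let $v\in X\in\mathcal P_r$. If $X$ is heavy, then $d(v,L)>r$ implies that $L$ misses $X$. If $X$ is light, then $L$ misses $X$ with probability at least $3/4$. In both cases $\Pr[d(v,L)>r]\le\frac43\Pr[L\cap X=\emptyset]$. By (3),

$$\mathbb E\sum_vd(v,L)\le\frac43\sum_rr\,\mathrm{miss}_r.\tag{6}$$

Some outcome of $L$ satisfies this bound and can serve as $C$.

**Theorem 2.** *For every symmetric submodular $\Gamma$,*

$$\mathrm{Part}_k\le O(\log2k)\,\mathrm{Bat}_k.$$

*If $\Gamma$ is the cut function of a weighted hypergraph whose edges have at most $h$ points, then $\mathrm{Part}_k\le O(h\log2k)\,\mathrm{Ad}_k$.*

*Proof.* Let $L$ be the labeled set of a batch learner with rate $R$. Label the parts of $\mathcal P_r$ by independent fair coins. By Lemma 2(b), every such labeling has $\Phi\le\gamma_r(1)$. Each point in a part missed by $L$ is predicted wrongly with probability $1/2$. Thus $\mathrm{miss}_r\le2R\gamma_r(1)$. The first statement follows from (6), Lemma 2(c) and Lemma 3.

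For the second, let $L$ be the set queried on $y=0$ by an adaptive learner with rate $R$. By (2), $\mathrm{miss}_r\le R\sum_{X\in\mathcal P_r}\Gamma(X)$. An edge not contained in one part contributes to at most $h$ terms of this sum, and the random labeling cuts it with probability at least $1/2$. So $\mathrm{miss}_r\le2hR\gamma_r(1)$, and we conclude as before. $\square$

For general $\Gamma$, the sum $\sum_X\Gamma(X)$ can be far larger than the value of any union of parts. We therefore apply (2) to groups of parts. For the rest of this section, fix an adaptive learner with $k$ queries and finite rate $R$. Let $L$ be the set it queries on $y=0$, and define $p$ and the tree as above.

**Lemma 4.** *If $U$ is a union of light parts of $\mathcal P_r$ and $1\le K\le k$, then*

$$|U|\le8R\max\{1,p(U)/K\}\,\gamma_r(K).$$

*Proof.* List the parts of $U$ in depth-first order. Cut the list into consecutive groups, closing a group as soon as its mass exceeds $1/4$. Every group $T$ has $p(T)\le1/2$, so (2) gives $|T|\le2R\Gamma(T)$.

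The listed parts inside a cell $Q\in\mathcal I_r$ are consecutive. Hence $Q$ meets at most $2+4p(Q\cap U)$ groups. Summing Lemma 2(b) over the groups gives

$$|U|\le8R\sum_{Q\in\mathcal I_r}a_Q\big(1+p(Q\cap U)\big).$$

Finally, $p(Q\cap U)\le\min\{p(U),p(Q)\}\le\max\{1,p(U)/K\}\min\{K,p(Q)\}$. $\square$

Lemma 4 is weak only where the run on $y=0$ spends many queries, and it can do so at only a few scales. We repair each such scale with extra centers.

**Theorem 3.** *For every symmetric submodular $\Gamma$ and all $k\le m\le k^2$,*

$$\mathrm{Part}_m\le O\Big(\frac{k^2}m\log\frac{2m}k\Big)\,\mathrm{Ad}_k.$$

*In particular, $\mathrm{Part}_k\le O(k)\,\mathrm{Ad}_k$ and $\mathrm{Part}_{k^2}\le O(\log2k)\,\mathrm{Ad}_k$.*

*Proof.* Fix $w$. We find a set $C$ as in Lemma 3.

Suppose first that $m<8k$. A cell $Q\in\mathcal I_r$ contains at most $4p(Q)$ heavy parts of $\mathcal P_r$. By (2) and Lemma 2(b), heavy parts contribute at most $4R\gamma_r(k)$ to $\mathrm{miss}_r$. By Lemma 4, light parts contribute at most $8R\gamma_r(k)$. So (6) and Lemma 2(c) give $|C|\le k$ and $\sum_vd(v,C)\le O(kR)\,\mathrm{vol}$, as required.

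Now suppose $m\ge8k$, and put $K=4k^2/m\in[1,k]$.

*Initial centers.* We use the filtering method of Lin and Vitter (1992). Since $p(V)\ge1$, each point $v$ has a smallest heavy ball in $V$ centered at it. Call its radius $\rho(v)$. Scan the points by increasing $\rho(v)$, and select a point if its ball is disjoint from the balls already selected. The selected set $C_0$ has at most $4k$ points, and $d(v,C_0)\le2\rho(v)$ for every $v$.

Let $U_s$ be the set of points whose part is light in $\mathcal P_s$ and heavy in $\mathcal P_{2s}$. Put $p_s=p(U_s)$. The sets $U_s$ are disjoint, so $\sum_sp_s\le k$. By Lemma 2(a),

$$d(v,C_0)\le4s\quad\text{for }v\in U_s.\tag{7}$$

A point in no $U_s$ lies in a heavy part at every scale, so it has $d(v,C_0)=0$.

Call $s$ *crowded* if $p_s>K$. If $s$ is not crowded, Lemma 4 and (7) give

$$\sum_{v\in U_s}d(v,C_0)\le32R\,s\,\gamma_s(K).\tag{8}$$

*A second tree.* Define a measure $p'$ by spreading mass $kp_s$ uniformly over $U_s$ for each crowded $s$. Then $p'(V)\le k^2$. Apply Lemma 2 to $p'$ with $M=k^2$, obtaining $\mathcal P'_r$ and $\gamma'_r$.

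Choose $k$ parts of $\mathcal P'_r$ of largest cardinality, or all parts if there are fewer. Let $E_r$ be the set of points outside them. Label the parts of $\mathcal P'_r$ by independent fair coins and run the adaptive learner. The parts it never queries contain at least $|E_r|$ points. Given its coins and the answers it received, their labels are still fair. Hence

$$|E_r|\le2R\,\gamma'_r(1).\tag{9}$$

*Extra centers.* For crowded $s$, let $\mathcal W_s$ be the set of scales in $[sK/p_s,\,2s]$. It has at most $2+\log(p_s/K)\le2p_s/K$ elements. So these sets contain at most $2k/K$ scales in all.

For each such scale $r$, add to $C_0$ one point from each chosen part of $\mathcal P'_r$. The resulting set $C$ has

$$|C|\le4k+2k^2/K\le m.$$

Let $r\in\mathcal W_s$. A point with $d(v,C)>r$ lies either in $E_r$ or in a chosen part that is light for $p'$. Each of these at most $k$ light parts contains at most $|U_s|/(4kp_s)$ points of $U_s$. Thus

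$$|\{v\in U_s:d(v,C)>r\}|\le|E_r\cap U_s|+\frac{|U_s|}{4p_s}.$$

For scales below $\mathcal W_s$ we bound this count by $|U_s|$. For scales above $\mathcal W_s$ it is zero, by (7). Multiply by $r$ and sum. By (3) and Lemma 4,

$$\sum_{v\in U_s}d(v,C)\le\frac{3sK|U_s|}{p_s}+\sum_rr|E_r\cap U_s|\le24R\,s\,\gamma_s(K)+\sum_rr|E_r\cap U_s|.$$

Sum this over crowded $s$, and add (8) for the other scales. Since the $U_s$ are disjoint, (9) gives

$$\sum_vd(v,C)\le32R\sum_ss\,\gamma_s(K)+2R\sum_rr\,\gamma'_r(1).$$

By Lemma 2(c) and (5), the right side is $O(RK\log(2k/K))\,\mathrm{vol}$. Substituting $K=4k^2/m$ and applying Lemma 3 completes the proof. $\square$

## 4 NEGATIVE RESULTS

We next consider whether Theorem 3 could hold with fewer labels, a smaller loss, or a weaker assumption on $\Gamma$. Our first example limits every batch learner, whatever prediction rule it uses.

**Theorem 4.** *For $k\le m\le k^2/64$ there is a weighted hypergraph whose cut function has*

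$$\mathrm{Ad}_k\le40m/k^2\qquad\text{and}\qquad\mathrm{Bat}_m\ge1/4.$$

*Proof.* Put $q=\lfloor k/2\rfloor$, $J=\lceil2m/q\rceil$ and $K=\lfloor k^2/(16m)\rfloor$. The hypothesis forces $k\ge64$. It follows that $J\le6m/k$, that $1+JK+q\le k$, and that $K\ge k^2/(20m)$.

The points are a root $o$ and disjoint regions $V_1,\dots,V_J$. Region $V_j$ consists of $q$ blocks of $(K+1)^j$ points each, so $\sum_{i<j}|V_i|\le|V_j|/K$. Every block is a hyperedge of weight $Kn$. Every set $V_j\cup\{o\}$ is a hyperedge of weight $|V_j|$.

The adaptive learner first queries $o$. By symmetry assume $y_o=0$. It then queries $K$ independent uniform points in each region. In the highest region where it sees a 1, if there is one, it queries every block and labels the block accordingly. It predicts 0 elsewhere. This uses at most $k$ queries.

If $y$ cuts a block, the error is at most $n\le\Phi(y)/K$. If $y=0$, there is no error. Otherwise let $V_j$ be the highest region containing a 1, and let $\delta$ be its fraction of ones. Then $\Phi(y)\ge|V_j|$. There are no errors above $V_j$ and at most $|V_j|/K$ below it. The expected error inside it is $\delta(1-\delta)^K|V_j|\le|V_j|/K$. So the rate is at most $2/K$.

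For a batch learner, some region has $\mathbb E|L\cap V_j|\le m/J\le q/2$. Label its blocks by fair coins and all other points 0. Then $\Phi(y)\le|V_j|$, while the expected error is at least $|V_j|/4$. $\square$

Taking $m=k$ in Theorems 3 and 4 settles the case of equal budgets.

**Corollary 1.** *The worst-case ratio $\mathrm{Bat}_k/\mathrm{Ad}_k$ is $\Theta(k)$, both over hypergraph cut functions and over all symmetric submodular functions.*

Next we show that partition learners must lose the logarithm in Theorem 2, and in Theorem 3 at $m=k^2$.

**Theorem 5.** *For every $k\ge2$ there is a graph with $\mathrm{Bat}_k=O(1/\log k)$ and $\mathrm{Part}_{k^2}\ge1/4$.*

*Proof.* Take the hypercube $\{0,1\}^D$ with $D=\lceil4\log k\rceil$ and unit edge weights.

Fix a partition with at most $k^2$ parts, and let $x$ be a uniform point. Let $\theta_i$ be the fraction of the part of $x$ whose $i$th coordinate is 1. The entropy of $x$ given its part is at least $D-2\log k\ge D/2$. So $\sum_i\mathbb EH(\theta_i)\ge D/2$, where $H$ is the binary entropy. Since $H(\theta)\le2\sqrt{\theta(1-\theta)}$, Jensen's inequality gives

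$$\frac1D\sum_i\mathbb E\,\theta_i(1-\theta_i)\ge\frac1{16}.$$

The labeling $y(x)=x_i$ has $\Phi(y)=n/2$ and expected error $2n\,\mathbb E\,\theta_i(1-\theta_i)$. Averaging over $i$ and over the learner's partitions gives $\mathrm{Part}_{k^2}\ge1/4$.

For the batch learner we use a centered form of the low-degree algorithm of Linial et al. (1993). Expand $y$ in the Fourier characters $\chi_A$, and put

$$I\triangleq\sum_A|A|\hat y(A)^2=\frac{\Phi(y)}{2n}.$$

Note that $\mathrm{Var}(y)\le I$. Query independent uniform points $x^0,\dots,x^{k-1}$, and let $g=y-y(x^0)$. For each $A$ with $|A|\le D/100$, estimate $\hat g(A)$ by the mean $\tilde g_A$ of $g(x^j)\chi_A(x^j)$ over $1\le j<k$. The number of such sets is $N\le2^{H(1/100)D}=O(k^{1/3})$.

Given $x^0$, each estimate is unbiased. Averaged over $x^0$, its variance is at most $2\mathrm{Var}(y)/(k-1)$. By Parseval's identity, $f=y(x^0)+\sum_A\tilde g_A\chi_A$ satisfies

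$$\frac1n\,\mathbb E\|y-f\|^2\le\Big(\frac{100}D+\frac{2N}{k-1}\Big)I.$$

Rounding $f$ to $\{0,1\}$ multiplies the squared error by at most 4. The rate is therefore $O(1/\log k)$. $\square$

Finally, Theorem 1 holds for every function satisfying (1). Theorem 3 needs more of submodularity than this. The example adapts the contrast between interactive and one-way protocols for comparing two numbers (Nisan, 1993; Miltersen et al., 1998).

**Theorem 6.** *For every integer $t\ge2$ there is a symmetric non-negative $\Gamma$, satisfying $\Gamma(\emptyset)=0$ and (1), such that*

$$\mathrm{Ad}_{t^2+1}\le(t+2)2^{-t}\qquad\text{and}\qquad\mathrm{Bat}_m\ge1/4\ \text{ for all }m<2^{t-1}.$$

*Proof.* Let $J=2^t-1$. The points form disjoint sets $V_0,\dots,V_J$, where $V_0=\mathbb F_2^J$ and $|V_j|=2^{tj}|V_0|$. For $x\in\mathbb F_2^J$, let $y^x$ give each $a\in V_0$ the label $\langle a,x\rangle$, and give all of $V_j$ the label $x_j$ for $j\ge1$. Let $\mathrm{top}(x)$ be the largest $j$ with $x_j=1$, and put $\mathrm{top}(0)=0$.

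Set $\Phi=0$ on the two constant labelings. Set $\Phi(y^x)=\Phi(1-y^x)=|V_{\mathrm{top}(x)}|$ for $x\ne0$, and $\Phi=2^tn$ on all other labelings. The $y^x$ and their complements form a linear space, and $\mathrm{top}(x+x')\le\max\{\mathrm{top}(x),\mathrm{top}(x')\}$. So (1) holds.

Outside this space, any prediction has error at most $2^{-t}\Phi(y)$. Inside it, querying $0\in V_0$ lets the adaptive learner assume $y=y^x$. It then performs binary search for $\mathrm{top}(x)$ with $t$ tests. To test whether $\mathrm{top}(x)>j$, it queries $t$ uniform vectors supported on the coordinates above $j$, and answers yes if it sees a 1.

The result $\hat\jmath$ never exceeds $\mathrm{top}(x)$, and is correct with probability at least $1-t2^{-t}$. The learner predicts 1 on $V_{\hat\jmath}$ if $\hat\jmath\ge1$, and 0 elsewhere. It makes no error when $x=0$. Otherwise the sets below $V_{\mathrm{top}(x)}$ have total size at most $2^{1-t}\Phi(y)$, which gives the stated rate.

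A batch of $m$ labels of $y^x$ consists of $m$ linear functionals of $x$. Call $j$ *visible* if some functional in their span has its first non-zero coefficient at $j$. At most $m\le J/2$ indices are visible, so some $j$ is visible with probability at most $1/2$.

Draw $x$ uniformly subject to $\mathrm{top}(x)\le j$. When $j$ is not visible, $x_j$ is independent of the answers. The expected error is thus at least $|V_j|/4$, while $\Phi(y^x)\le|V_j|$. $\square$

## 5 OPEN PROBLEMS

Theorem 5 applies only to partition learners. We do not know whether another prediction rule achieves $\mathrm{Bat}_{O(k^2)}\le O(1)\,\mathrm{Ad}_k$. For $k<m<k^2$, a factor $\log(2m/k)$ also remains between Theorems 3 and 4.

Our results count labels and do not give a polynomial time construction of the partitions. Some difficulty is to be expected, since $\mathrm{Part}_1=\max_S2|S||V\setminus S|/(n\Gamma(S))$. Estimating this is the submodular sparsest cut problem, which polynomially many evaluations of $\Gamma$ cannot approximate within $o(\sqrt{n/\log n})$ (Svitkina and Fleischer, 2011). It would be useful to know how close practical partitioning programs come to $\mathrm{Part}_k$.

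### References

N. S. Bakhvalov. On the optimality of linear methods for operator approximation in convex classes of functions. *USSR Comput. Math. Math. Phys.*, 1971.

N. Cesa-Bianchi, C. Gentile, F. Vitale, and G. Zappella. Active learning on trees and graphs. *COLT*, 2010.

C. Chekuri, R. Ueltzen, and J. Vondrák. Universal set families for maximization of nonnegative submodular and XOS functions. arXiv:2609.19528, 2026.

V. Cohen-Addad, S. Lattanzi, and S. Meierhans. Algorithms and hardness for active learning on graphs. *ICML*, 2025.

G. Dasarathy, R. Nowak, and X. Zhu. S²: An efficient graph based active learning algorithm with application to nonparametric classification. *COLT*, 2015.

J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *JCSS*, 2004.

O. Goldreich and L. Trevisan. Three theorems regarding testing graph properties. *Random Structures & Algorithms*, 2003.

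A. Guillory and J. Bilmes. Label selection on graphs. *NIPS*, 2009.

A. Guillory and J. Bilmes. Active semi-supervised learning using submodular functions. *UAI*, 2011. arXiv:1202.3726.

J. John, S. Meierhans, and M. Probst Gutenberg. An approximation algorithm for graph label selection. *ICML*, 2026. arXiv:2605.18623.

T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *JACM*, 1999.

J.-H. Lin and J. S. Vitter. Approximation algorithms for geometric median problems. *Information Processing Letters*, 1992.

N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *JACM*, 1993.

L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *JCSS*, 1998.

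N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, 1993.

H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. *STOC*, 2008.

A. A. Razborov. On submodular complexity measures. In *Boolean Function Complexity*, 1992.

Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 2011.
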